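# A telescoping proof of the optimal admission threshold formula for observable queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an observable M/M/1 queue in which identical customers have linear delay costs, value service above the expected delay cost of their own service time, and pay state dependent prices. Borgs, Chayes, Doroudi, Harchol-Balter and Xu [1] expressed the revenue-maximizing admission threshold through the Lambert W function. This paper gives a short, self-contained proof of their formula at every load, using one telescoping sum and one convex function. The argument establishes existence and global optimality, identifies all ties, and selects the branch of W. It also yields their formula for the earning rate at the unrounded threshold, and it extends to several servers under the same assumption on the value of service.

*Key words:* Observable queues, admission control, Naor's model, Bernoulli's inequality, Lambert W function

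## 1. Introduction

A firm sells a service to customers who arrive at random, see the queue, and dislike waiting. Each customer admitted brings in revenue but lowers what later customers will pay. The firm therefore closes the queue at some threshold, and it would like to know which threshold earns the most. Since state dependent prices let the firm collect the entire surplus, this is also the social welfare problem of Naor [11].

The main theorem of Borgs et al. [1] gives the answer as $\lceil x\rceil$, for an explicit real number $x$. Their proof solves a forward difference equation with computer algebra, which produces two candidates, one for each real branch of the Lambert W function. It then takes the existence of an optimum from Chen and Frank [3], and separates the candidates by continuing the earning rate to negative thresholds and examining its limit at $-\infty$.

Our proof compares every threshold with a single benchmark earning rate. The comparison is a telescoping sum, and Bernoulli's inequality gives the sign of the one surviving term. We find that *a threshold reaches the benchmark exactly when it lies in $[x,x+1]$*. This interval contains just one integer unless its endpoints are integers, in which case the endpoints tie. The optimality of $\lceil x\rceil$ follows at once.

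Section 2 discusses earlier proofs, Section 3 sets up the model, and Section 4 lists the results. The complete proof of the main theorem is in Section 5. Sections 6 and 7, which that proof does not use, apply the same idea to the optimal earning rate and to multiserver systems.

## 2. Literature Review

### 2.1. Comparing neighboring thresholds

Naor [11] characterized an optimal threshold $k$ by the inequalities $F(k)\le\nu<F(k+1)$, where, in the notation of Section 3 and for $\rho\ne1$,
$$F(t)=\frac{t(1-\rho)-\rho(1-\rho^t)}{(1-\rho)^2}.$$
Cohen, Subramanian and Zhang [4, Section 2.1] review this criterion, including ties, and prove that $F$ increases on $[0,\infty)$. Hassin and Haviv [7, Section 2.3] derive it from the ruin probability and expected duration in the gambler's ruin problem. Wang [15] and Scarsini and Shmaya [14] give related marginal analyses for more general systems. Other extensions of Naor's analysis are due to Knudsen [9] and to Hassin and Snitkovsky [8].

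The shortest route to the closed form that we can assemble from earlier ideas is as follows. One writes the earning rate as a weighted average, as in Che [2], and computes the difference between neighboring thresholds. One then sums the series $\sum_{n<k}(k-n)\rho^n$ to obtain $F(k)$, shows that $F$ increases on the half-line, deduces that the earning rate is unimodal, and inverts $F$.

This is the argument closest to ours. Our function $\varphi$ is Naor's $F$ shifted by one, and the equation defining $x$ is his. What we add is the exact identity (5.4). It replaces the differencing, the evaluation of the series, and the passage from local to global optimality, and it also supplies the value of the earning rate.

### 2.2. Comparing with a constant

Maximizing a ratio by subtracting a constant and clearing the denominator is a standard device of fractional programming; see Dinkelbach [6]. Making a sum of rewards telescope is the idea behind relative value functions in average-reward dynamic programming [12], whose application to this admission problem goes back at least to Yechiali [16]; see also Lippman and Stidham [10]. We borrow both ideas, but need no theorem from either area. Our constant is generally below the optimal value. It is chosen so that only optimal thresholds reach it.

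### 2.3. The Lambert W function

The closed forms proved here, and the use of W to express them, are due to Borgs et al. [1]. Sanders et al. [13] obtain a Lambert W threshold in a many-server scaling limit. Corless et al. [5] survey the function, of which we use only the definition.

## 3. The Model

### 3.1. The queue and its customers

Customers arrive in a Poisson stream of rate $\lambda>0$ and are served in order of arrival by one exponential server of rate $\mu>0$. Each values service at $V$ and incurs a cost $c>0$ per unit of time in the system. As in [1], we put $\rho=\lambda/\mu$ and $\nu=\mu V/c$, allow any $\rho>0$, and assume $\nu>1$.

### 3.2. The firm and its earning rate

The firm picks an integer threshold $k\ge0$ and admits an arrival who finds $n$ customers present if $n<k$. It charges that customer her full expected surplus, $p(n)=(c/\mu)(\nu-n-1)$. State $n\in\{0,\dots,k\}$ has stationary probability $\rho^n/Z_k$, where $Z_k=\sum_{n=0}^k\rho^n$. The earning rate is therefore
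$$\mathcal R(k)=\lambda\sum_{n=0}^{k-1}p(n)\frac{\rho^n}{Z_k}=\frac{c}{Z_k}\sum_{n=1}^{k}(\nu-n)\rho^n. \tag{3.1}$$
A threshold is *optimal* if it maximizes $\mathcal R$ over all integers $k\ge0$. We do not assume that one exists.

## 4. Summary of results

- For all $\rho>0$ and $\nu>1$, the optimal thresholds are exactly the integers in $[x,x+1]$, where $x>0$ has the closed form found in [1]. This is Theorem 1 below, and it contains [1, Theorem 1].
- Under the same assumptions, we recover the formula $\mathcal R(x)=c(\nu-x-1)$ of [1, Theorem 2] for the real extension of $\mathcal R$ (Theorem 2).
- For $s$ servers and $V>c/\mu$, the same method proves the threshold formula of [1, Theorem 6] (Theorem 3).

## 5. The Analysis

We first derive an identity for the earning rate (Section 5.1), and then read the optimal threshold from it (Section 5.2).

### 5.1. The telescoping technique

For real $t$, define
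$$\varphi(t)=\begin{cases}\dfrac{\rho^t-1-(\rho-1)t}{(\rho-1)^2}&\text{if }\rho\ne1,\\[2ex] \dfrac{t(t-1)}2&\text{if }\rho=1.\end{cases}$$
This function is strictly convex and vanishes at $0$ and $1$. Hence
$$\varphi<0\ \text{ on }(0,1),\qquad \varphi>0\ \text{ outside }[0,1],\qquad \varphi'\ge\varphi'(1)>0\ \text{ on }[1,\infty). \tag{5.1}$$
For $\rho\neq1$, the first two statements are Bernoulli's inequality. We also have
$$\varphi(t+1)-\rho\,\varphi(t)=t. \tag{5.2}$$
This is immediate for $\rho=1$. For $\rho\ne1$ the exponentials cancel, leaving the numerator $(\rho-1)\bigl(1-(t+1)+\rho t\bigr)=(\rho-1)^2t$.

In particular $\varphi(2)=1<\nu$, so by (5.1) there is a unique $x>0$ with
$$\varphi(x+2)=\nu. \tag{5.3}$$

Our benchmark is $c(\nu-x-1)$. For every integer $k\ge0$, equation (3.1), followed by (5.2) and (5.3), gives
$$\begin{aligned}
Z_k\left(\frac{\mathcal R(k)}c-(\nu-x-1)\right)
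&=\sum_{n=0}^k(x+1-n)\rho^n-\nu\\
&=\sum_{n=0}^k\Bigl[\rho^n\varphi(x+2-n)-\rho^{n+1}\varphi(x+1-n)\Bigr]-\varphi(x+2)\\
&=-\rho^{k+1}\varphi(x+1-k).
\end{aligned}\tag{5.4}$$

### 5.2. The optimal threshold and the branch of the Lambert W function

**Definition 1.** The map $w\mapsto we^w$ is strictly increasing on $[-1,\infty)$ and strictly decreasing on $(-\infty,-1]$. The inverses of these two restrictions are the branches $W_0$ and $W_{-1}$, respectively, of the *Lambert W function*.

**Theorem 1.** *Let $\rho>0$ and $\nu>1$. The optimal thresholds are exactly the integers in $[x,x+1]$. Thus $k^*=\lceil x\rceil\ge1$ is optimal, and it is the only optimal threshold unless $x$ is an integer. For $\rho\ne1$,*
$$x=(1-\rho)\nu+\frac1{1-\rho}-\frac1{\ln\rho}\,W_i\!\left(\frac{\ln(\rho)\,\rho^{(1-\rho)\nu+\frac1{1-\rho}}}{1-\rho}\right)-2, \tag{5.5}$$
*with $i=0$ if $\rho<1$ and $i=-1$ if $\rho>1$. For $\rho=1$, we have $x=(\sqrt{1+8\nu}-3)/2$.*

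*Proof.* By (5.4) and the signs of $\varphi$, the rate $\mathcal R(k)$ is above the benchmark if $x<k<x+1$, equal to it if $k\in\{x,x+1\}$, and below it otherwise. If $x$ is not an integer, then $\lceil x\rceil$ is above the benchmark and all other thresholds are below it. If $x$ is an integer, then $x$ and $x+1$ attain it and all others are below it. This proves the claims about optimality.

It remains to solve (5.3). For $\rho=1$ it reads $(x+2)(x+1)=2\nu$, whose positive root is as stated. For $\rho\ne1$, put $G=(1-\rho)\nu+1/(1-\rho)$. Multiplying (5.3) by $1-\rho$ gives $G-x-2=\rho^{x+2}/(1-\rho)$, so we may set
$$w=(G-x-2)\ln\rho=\frac{\rho^{x+2}\ln\rho}{1-\rho}.$$
Then
$$we^w=\frac{\rho^{G}\ln\rho}{1-\rho}\qquad\text{and}\qquad w+1=(1-\rho)\,\varphi'(x+2).$$
Since $\varphi'(x+2)>0$, we have $w>-1$ if $\rho<1$ and $w<-1$ if $\rho>1$. By Definition 1, the value of $W_i$ in (5.5) is therefore defined and equals $w$. Finally, $x=G-w/\ln\rho-2$, which is (5.5). □

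## 6. Results: The earning rate at the unrounded threshold

Summing the series in (3.1) gives expressions that make sense at every real $t\ge0$. For $\rho\ne1$ they are
$$Z_t=\frac{1-\rho^{t+1}}{1-\rho},\qquad 
\mathcal R(t)=\frac{c\rho\,\bigl[\nu(1-\rho)(1-\rho^t)+\rho^t(1+t-t\rho)-1\bigr]}{(1-\rho)^2Z_t},$$
and for $\rho=1$ they are $Z_t=t+1$ and $\mathcal R(t)=ct\bigl(\nu/(t+1)-1/2\bigr)$. Borgs et al. evaluate $\mathcal R(x)$ by computer algebra. Its value is our benchmark, and (5.4) explains why.

**Theorem 2.** *For $\rho>0$ and $\nu>1$, we have $\mathcal R(x)=\mathcal R(x+1)=c(\nu-x-1)$.*

*Proof.* Consider
$$D(t)=Z_t\left(\frac{\mathcal R(t)}c-(\nu-x-1)\right)+\rho^{t+1}\varphi(x+1-t).$$
This is a linear combination of $1,\rho^t,t\rho^t$ if $\rho\ne1$, and of $1,t,t^2$ if $\rho=1$. In both cases $\rho^{-t}D'(t)$ is affine. By (5.4), $D(0)=D(1)=D(2)=0$, so Rolle's theorem gives this affine function two zeros. Hence $D$ vanishes identically. Now take $t=x$ and $t=x+1$, and use $\varphi(1)=\varphi(0)=0$. □

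## 7. Multiserver systems

### 7.1. The multiserver model

Suppose there are $s$ servers, each of rate $\mu$, and redefine $\rho=\lambda/(s\mu)$ and $\nu=s\mu V/c$. The prices become $p(n)=\frac{c}{s\mu}\bigl(\nu-\max\{s,n+1\}\bigr)$.

We assume $V>c/\mu$, which now means $\nu>s$. The multiserver section of [1] assumes only $\nu>1$. However, when $\nu\le s$ no price is positive, so admitting nobody is optimal, and for $\nu<s$ it is the only optimum.

The stationary weights are $a_n=s!\,(s\rho)^{n-s}/n!$ for $n\le s$ and $a_n=\rho^{n-s}$ for $n\ge s$. With $Z_k=\sum_{n=0}^ka_n$, the earning rate is
$$\mathcal R(k)=\frac{c\rho}{Z_k}\sum_{n=0}^{k-1}\bigl(\nu-\max\{s,n+1\}\bigr)a_n. \tag{7.1}$$
Put $A=\sum_{n<s}a_n$ and $B=1+(1-\rho)A$. For $1\le n\le s$ we have $\rho a_{n-1}=(n/s)a_n$. Summing over these $n$ gives $\rho A<A+1$, so $B>0$.

### 7.2. The optimal threshold with several servers

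**Theorem 3.** *Let $\rho>0$ and $\nu>s$. The optimal thresholds are exactly the integers in $[x,x+1]$, where $x>s-1$ is given as follows. For $\rho\ne1$,*
$$x=H-\frac1{\ln\rho}\,W_i\!\left(\frac{\rho^{H+2-s}\ln\rho}{(1-\rho)B}\right),\qquad H=(1-\rho)\nu+s\rho-1+\frac{\rho}{(1-\rho)B},$$
*with $i$ as in Theorem 1. For $\rho=1$,*
$$x=s-A-\tfrac32+\sqrt{\left(A+\tfrac12\right)^2+2(\nu-s)}.$$

*Proof.* For $k\le s$, equation (7.1) reads $\mathcal R(k)=c(\nu-s)\sum_{n=0}^k(n/s)a_n/Z_k$. This is a running weighted average of a strictly increasing sequence, so every threshold below $s$ earns less than $s$ does.

Let $\psi(t)=\varphi(t+2-s)+A(t+1-s)$. Then $\psi(s-1)=0$, and $\psi'>A>0$ on $[s-1,\infty)$. Define $x>s-1$ by $\psi(x)=B(\nu-s)$. For $k\ge s$ we have
$$Z_k=A+\sum_{n=s}^k\rho^{n-s},\qquad \frac{Z_k\mathcal R(k)}c=(\rho A-1)(\nu-s)+\sum_{n=s}^k(\nu-n)\rho^{n-s}.$$
Telescoping by (5.2) gives
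$$\begin{aligned}
Z_k\left(\frac{\mathcal R(k)}c-(\nu-x-1)\right)
&=A(x+1-s)-B(\nu-s)+\sum_{n=s}^k(x+1-n)\rho^{n-s}\\
&=-\rho^{k+1-s}\varphi(x+1-k).
\end{aligned}$$
Every integer in $[x,x+1]$ is at least $s$. As in Theorem 1, these integers are therefore exactly the optimal thresholds.

For $\rho=1$, the equation defining $x$ is $v^2+(2A+1)v=2(\nu-s)$ with $v=x+1-s>0$, which gives the stated formula. For $\rho\ne1$, multiplying that equation by $(1-\rho)/B$ gives $H-x=\rho^{x+2-s}/((1-\rho)B)$. Thus $w=(H-x)\ln\rho$ satisfies
$$we^w=\frac{\rho^{H+2-s}\ln\rho}{(1-\rho)B}\qquad\text{and}\qquad w+1=\frac{(1-\rho)\,\psi'(x)}{B}.$$
The second equation selects the branch as before, and $x=H-w/\ln\rho$. □

In the notation of [1, Theorem 6], we have $A=Q(s,\rho)/(s\rho)^s$ and, for $\rho\neq1$, $H=(1-\rho)\nu-C_3/C_2$ and $C_1/C_2=\rho^{2-s}/((1-\rho)B)$. The two formulas for $x$ therefore agree. Since $x>s-1$, the threshold $\max\{s,\lceil x\rceil\}$ given there equals $\lceil x\rceil$ whenever $\nu>s$.

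## 8. Further work

The proof depends on a solution of the recurrence (5.2) whose sign is known. With nonlinear delay costs, the right-hand side of the recurrence changes. It would be interesting to know which cost functions still admit a solution explicit enough to give the threshold in closed form.
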